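\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\clconv}{\overline{\operatorname{conv}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{Which formulas occur in the biconjugate of a piecewise quadratic function?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The formulas of the biconjugate}
\institute{}
\maketitle

\begin{abstract}
The convex envelope of a bivariate quadratic function over a polygon consists of quadratic and rational pieces. We determine which formulas occur when the number of variables is unrestricted. Away from a hypersurface, an algebraic function is a slice of the convex envelope of a quadratic function over a polytope if and only if it lies above all tangent planes of all its real branches. The same condition describes the biconjugates of piecewise quadratic and piecewise rational functions. Convex polynomials, largest eigenvalues, and some functions not expressible by radicals occur, while $x^3$ and $-\sqrt{x}$ never do. The possible growth exponents are exactly the numbers $2^k/(2^k-1)$.

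On the conjugate side, we obtain exact criteria for representability by convex quadratic constraints. A convex body with nonsingular algebraic boundary of positive curvature is a projection of a set defined by such constraints if and only if it contains all nonsingular real points of the Zariski closure of its boundary. In the plane, flat points are permitted exactly when their order of contact is a power of two.
\end{abstract}

\section{Introduction}
Computational convex analysis stores a function as a subdivision with one formula on each cell, and carries this description through the transforms of convex analysis. To do so, one must know which formulas a transform can produce. The conjugate of a convex piecewise linear-quadratic (PLQ) function is PLQ~\cite{RW}, and so is the closed convex envelope, or biconjugate, of a univariate PLQ function~\cite{GL}.

New formulas appear in two variables. The convex envelope of $xy$ is piecewise linear over a rectangle~\cite{AF,McC}. Over a general polytope, Locatelli~\cite{Loc} showed that its pieces may also be quadratic or of the form
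\begin{equation}\label{eq:r}
r=\frac{\xi_1^2}{\xi_2}+\xi_0
\end{equation}
with $\xi_0,\xi_1,\xi_2$ affine. Nonconvex polygons are treated in~\cite{GKKK}. Kumar and Lucet~\cite{KL} studied the conjugate of \eqref{eq:r}, which led them to regions bounded by parabolas. They set the goal of finding the formulas of the biconjugate of piecewise quadratic functions, and then of piecewise rational ones. Karmarkar and Lucet~\cite{KaL} have pursued that program in two variables.

In higher dimension, the convex hull of a quadratic equation over a polytope is second-order cone representable~\cite{SD}. This says little about formulas. Indeed Scheiderer proved the same for every closed convex semialgebraic set in the plane~\cite{S1} and, sharpening~\cite{HN}, for every convex body with Nash boundary of positive curvature~\cite{S2}. Bounds on the algebraic degree of quadratic programs~\cite{NR} grow with the dimension, so they exclude no algebraic function either.

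We characterize the formulas, for all dimensions together and up to affine substitution of the variables. Let $\varphi$ be an algebraic function on an open set $U$, with minimal polynomial $p(x,z)$. Call any real local solution $z=\psi(x)$ of $p=0$ a branch of $\varphi$. We prove (Theorem~\ref{t:main}) that, away from a hypersurface, $\varphi$ is a slice of the biconjugate of a piecewise quadratic or piecewise rational function exactly when
\begin{equation}\label{eq:D}
\varphi(x)\ge\psi(y)+\langle\nabla\psi(y),x-y\rangle
\end{equation}
for all $x\in U$, all branches $\psi$, and all $y$ in the domain of $\psi$. In that case one quadratic function over one polytope suffices. For $\psi=\varphi$, inequality \eqref{eq:D} is the gradient inequality for convex functions. The other branches make it a global condition. For instance, $x^2+x^4$ occurs near the origin and $x^2+x^3$ does not, because of the behavior of the latter as $x\to-\infty$. At the exceptional points there is a second, arithmetic restriction (Theorem~\ref{t:exp}).

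The epigraph of the conjugate is a projection of a set defined by convex quadratic inequalities. Our method therefore also measures what convex quadratically constrained quadratic programming (QCQP) can express. We characterize the formulas of its epigraphs (Theorem~\ref{t:epi}), and the smooth positively curved convex bodies and smooth planar convex bodies that it represents (Theorem~\ref{t:body}). We know of no earlier result of this kind for QCQP. The nearest analogue is the theorem of Helton and Vinnikov~\cite{HV}, by which a set defined by a linear matrix inequality is bounded by the innermost oval of a real hypersurface. Here the boundary must enclose all the other ovals, even though auxiliary variables are allowed.

Passing between lifts and sums of squares is a standard technique~\cite{GPT,Las,S1}, and our perturbation step is related to~\cite[Lemma 3.12]{S2}. In~\cite{S2} the squares carry weights that vary along the boundary, so the problem is local. For QCQP the weights must be constant. We show by a parity argument that the resulting identity then extends to the whole real variety, and conversely we construct identities with constant weights on the whole variety.

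Section~\ref{s:pre} fixes notations. Section~\ref{s:nec} derives the restrictions, Section~\ref{s:bic} characterizes the expressions of the biconjugate, and Section~\ref{s:conj} treats the conjugate side. Section~\ref{s:conc} lists what remains open.

\section{Preliminaries and notations}\label{s:pre}
We write $I_P$ for the indicator function of $P$, and $\A_n\cong\R^{n+1}$ for the space of affine functions on $\R^n$. The biconjugate $f^{**}=\clconv f$ is the supremum of the affine minorants of $f$. The letters $c$ and $C$ denote positive constants that may change from line to line.

A function $f=\min_{i\le m}(g_i+I_{P_i})$ is \emph{piecewise quadratic} if the $P_i$ are polytopes and the $g_i$ are polynomials of degree at most two. The polytopes may overlap and may have any dimension. The function is \emph{piecewise rational} if $g_i$ may also have the form \eqref{eq:r}, where $\xi_2\ge0$ on $P_i$ and $\xi_1$ vanishes at each vertex at which $\xi_2$ does. Then $|\xi_1|\le C\xi_2$ on $P_i$, and we set $r=\xi_0$ where $\xi_2=0$.

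We call $\varphi$ an \emph{envelope function} on $D\subset\R^n$ if there are a polytope $P\subset\R^n\times\R^N$ and a quadratic function $q$ such that
\[
\varphi(x)=\clconv(q+I_P)(x,0)\qquad\text{for all }x\in D.
\]

A \emph{parabolic region} is here a set $R=\{w\in\R^N: a_j(w)^2\le b_j(w),\ j=1,\dots,m\}$ with $a_j,b_j$ affine. A \emph{parabolic shadow} is an affine image of a parabolic region. The inequality $\sum a_i^2\le b$ is a projection of $a_i^2\le u_i$, $\sum u_i\le b$, so parabolic shadows are exactly the projections of feasible sets of convex QCQPs. They are stable under finite intersections, sums, affine images and affine preimages. A linear function that is bounded above on a nonempty parabolic shadow attains its supremum~\cite{LZ}.

A \emph{Nash} map is an analytic semialgebraic map on an open semialgebraic set. For an irreducible real algebraic set $M$, we write $\Reg M$ for its nonsingular points and $\R(M)$ for its field of rational functions. A property holds \emph{generically} on $M$ if it holds outside a proper algebraic subset. We use the following standard facts~\cite{BCR}.
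\begin{enumerate}
\item[(F1)] Semialgebraic surjections have semialgebraic sections. Given finitely many semialgebraic functions on an open set, there are finitely many connected open semialgebraic sets with dense union on each of which the functions are Nash and of constant sign. A univariate semialgebraic function has a Puiseux expansion at $0^+$, which may be differentiated termwise.
\item[(F2)] For a Nash map on a connected set, the Zariski closure of the image is irreducible and has the dimension of the image. The preimage of a proper algebraic subset of that closure is nowhere dense.
\item[(F3)] The set $\Reg M$ is a manifold of dimension $\dim M$, and $M\setminus\Reg M$ is a proper algebraic subset. Every proper algebraic subset is nowhere dense in $\Reg M$.
\item[(F4)] If $p$ is irreducible in $d$ variables and $M=\{p=0\}$ has dimension $d-1$, then $\Reg M=\{p=0,\nabla p\ne0\}$. A polynomial vanishing on a subset of $M$ of dimension $d-1$ is a multiple of $p$.
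\item[(F5)] (Positivstellensatz.) If a polynomial $a$ is nonnegative on $M$, then $as_1=a^{2j}+s_2$ on $M$ for some $j$ and some sums of squares of polynomials $s_1,s_2$.
\end{enumerate}

Let $\varphi$ be a Nash function on a connected open set $U\subset\R^n$. Its \emph{minimal polynomial} is the irreducible $p(x,z)$ that vanishes on its graph. A \emph{branch} of $\varphi$ is an analytic function $\psi$ on an open ball of $\R^n$ with $p(y,\psi(y))=0$. The ball need not meet $U$. By (F4), $p_z\ne0$ on a dense subset of the graph of each branch. Conversely, every real point with $p=0\ne p_z$ lies on a branch. The \emph{tangent} $T_y\psi\in\A_n$ is the function $x\mapsto\psi(y)+\langle\nabla\psi(y),x-y\rangle$. The \emph{tangent variety} $Y\subset\A_n$ of $\varphi$ is the Zariski closure of $\{T_x\varphi:x\in U\}$.

The next lemma is a real form of classical projective biduality.

\begin{lemma}[Tangent variety]\label{l:Y}
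The set $\Reg Y$ and the set of all tangents of all branches of $\varphi$ have the same closure. The dimension $k$ of $Y$ is the largest rank of $\nabla^2\varphi$. There are $x_0\in U$ and an affine space $L\subset\R^n$ of dimension $n-k$ such that $(y,T_{x_0}\varphi(y))$ lies on a branch for a dense set of $y\in L$.
\end{lemma}
\begin{proof}
Where $p_z\ne0$, the tangent of a branch is a rational function of the point $(y,z)$, and this function is the same for all branches. By (F4), a polynomial on $\A_n$ vanishes at $T_y\psi$ for an open set of $y$ if and only if it vanishes on $Y$. Hence $T_y\psi\in\Reg Y$ for a dense set of $y$. This gives one inclusion.

The derivative of $x\mapsto T_x\varphi$ in the direction $d$ is the affine function $y\mapsto\langle\nabla^2\varphi(x)d,y-x\rangle$. This proves the statement on $k$. Choose $x_0$ at which the rank is $k$, $\tau_0=T_{x_0}\varphi\in\Reg Y$, and $p_z(x_0,\varphi(x_0))\ne0$. For $x$ near $x_0$, the tangent space of $Y$ at $T_x\varphi$ is spanned by $k$ independent affine functions vanishing at $x$.

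After renumbering the coordinates, Cramer's rule gives a rational map $\nu(\tau,u)$ on $Y\times\R^{n-k}$, defined for $\tau$ near $\tau_0$ and affine in $u$, with the following property: $\nu(\tau,u)$ is the unique common zero of the tangent space of $Y$ at $\tau$ whose last $n-k$ coordinates are $u$. For $x$ near $x_0$ we have $x=\nu(T_x\varphi,(x_{k+1},\dots,x_n))$. These pairs $(\tau,u)$ therefore form a set of dimension $n$, which is Zariski dense in $Y\times\R^{n-k}$. So the identities
\[
p=0,\qquad \nabla_xp+p_z\nabla\tau=0\qquad\text{at the point }(\nu,\tau(\nu))
\]
hold for all $(\tau,u)$ where $\nu$ is defined. At the pair $(\tau_0,u_0)$ given by $x_0$ we have $p_z\ne0$. Fixing $u=u_0$ shows that a generic $\tau\in Y$ is a tangent of a branch, and (F3) gives the other inclusion. Fixing $\tau=\tau_0$ gives $L=\nu(\tau_0,\R^{n-k})$.
\qed\end{proof}

\section{The tangents of the biconjugate}\label{s:nec}
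We first relate biconjugates to parabolic shadows. We then derive two restrictions on parabolic shadows from one identity.

\begin{lemma}[Minorants]\label{l:min}
The affine minorants of a piecewise rational function form a parabolic shadow.
\end{lemma}
\begin{proof}
By intersection, it suffices to treat one piece $g+I_P$. If $g$ is quadratic and $\ell$ is affine, a minimizer of $g-\ell$ over $P$ lies in the relative interior of a face, and $g$ is convex on that face. So $\ell\le g$ need only be imposed on the faces on which $g$ is convex.

In all cases we may thus assume $g=\xi_0+\sum_i\xi_i^2/\eta_i$, with $\xi_i,\eta_i$ affine and $|\xi_i|\le C\eta_i$ on $P$. Then $g$ is the maximum of $\xi_0+\sum_i(2t_i\xi_i-t_i^2\eta_i)$ over all $t$, and also over $|t_i|\le C$. By the minimax theorem, $\ell\le g$ on $P$ if and only if there are $t,u$ with $t_i^2\le u_i$ and
\[
\ell(v)\le\xi_0(v)+\sum_i\bigl(2t_i\xi_i(v)-u_i\eta_i(v)\bigr)
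\]
at every vertex $v$ of $P$.
\qed\end{proof}

Let $S\subset\R^d$ be a parabolic shadow. A \emph{contact family} of $S$ consists of semialgebraic maps $x\mapsto m_x\in S$ and $x\mapsto\beta_x\in\A_d$ on an open set $U$, such that $\beta_x\ge0$ on $S$ and $\beta_x(m_x)=0$.

\begin{lemma}[Multipliers]\label{l:mult}
Given a contact family, there are finitely many connected open semialgebraic sets $\Omega$ with dense union in $U$, each with the following property. There are an affine map $\pi:\R^N\to\R^d$, affine functions $a_j,b_j$ $(j\in J)$, and Nash maps $x\mapsto w_x$ and $x\mapsto\lambda_j(x)>0$ on $\Omega$, such that $\pi w_x=m_x$, $a_j(w_x)^2=b_j(w_x)$, and
\begin{equation}\label{eq:kkt}
\beta_x(\pi w)=\sum_{j\in J}\lambda_j(x)\Bigl[\bigl(a_j(w)-a_j(w_x)\bigr)^2+b_j(w)-a_j(w)^2\Bigr]
\end{equation}
for all $w\in\R^N$.
\end{lemma}
\begin{proof}
Write $S=\pi(R)$ with $R$ a parabolic region. If $a_j^2=b_j$ throughout $R$, then $a_j$ and $b_j$ are constant on $R$, by strict convexity of the square. We replace each such constraint by linear constraints without changing $R$. Every remaining nonlinear constraint is strict at some point of $R$, so all are strict at the average of these points.

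By~\cite[Theorem 28.2]{Roc}, the problem of minimizing $\beta_x\circ\pi$ over $R$ has multipliers $\lambda_j(x)\ge0$. Let $w_x\in R$ satisfy $\pi w_x=m_x$. The Lagrangian $\beta_x\circ\pi+\sum\lambda_j(x)(a_j^2-b_j)$ has minimum $0$ at $w_x$, so it equals $\sum\lambda_j(x)(a_j-a_j(w_x))^2$. By (F1), we may take $w_x$ and $\lambda(x)$ Nash, with $\lambda(x)$ of constant support $J$, on each $\Omega$. The constraints in $J$ are active at $w_x$ by complementary slackness.
\qed\end{proof}

\begin{proposition}[Branches]\label{p:rigid}
Consider a contact family of a parabolic shadow that is Nash on a connected set $U$. Let $M$ be the Zariski closure of $\{m_x:x\in U\}$. Then $\beta_x\ge0$ on $\Reg M$ for every $x\in U$.
\end{proposition}
\begin{proof}
By continuity it suffices to treat $x$ in one set $\Omega$ of Lemma~\ref{l:mult}. Passing to a quotient of $\R^N$, we may assume that no nonzero direction leaves $\pi$ and all $a_j,b_j$ $(j\in J)$ constant. Put
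\[
X=\{w\in\R^N:a_j(w)^2=b_j(w)\text{ for all }j\in J\}.
\]
By \eqref{eq:kkt}, $\beta_x\ge0$ on $\pi(X)$ for every $x\in\Omega$. If $w\in X$ and $\pi w=m_x$, then \eqref{eq:kkt} gives $a_j(w)=a_j(w_x)$ for all $j$. Hence $b_j(w)=b_j(w_x)$, and so $w=w_x$. Thus $m_x$ has exactly one preimage in $X$.

Let $X_0\subset X$ be the Zariski closure of $\{w_x:x\in\Omega\}$. The map $\pi$ is injective on the latter set, and its image $\{m_x:x\in\Omega\}$ is Zariski dense in $M$. By (F2), $X_0$ is irreducible and $\dim X_0=\dim M$. So $\pi$ is a dominant map between the complexifications of $X_0$ and $M$, which are irreducible and of equal dimension. Let $\delta$ be its degree. Outside a proper algebraic subset $M'\subset M$, each point of $M$ has exactly $\delta$ complex preimages, and the nonreal ones come in conjugate pairs.

Some $m_x$ lies outside $M'$, and it has exactly one real preimage. Hence $\delta$ is odd, and every point of $M\setminus M'$ has a real preimage. Therefore $\beta_x\ge0$ on $M\setminus M'$, and on $\Reg M$ by (F3).
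\qed\end{proof}

The second restriction is local. Powers of two also occur in the error bounds of Wang and Pang~\cite{WP} for convex quadratic systems. Here we need the exact exponent.

\begin{proposition}[Exponents]\label{p:dyadic}
Consider a contact family of a parabolic shadow on an interval $(0,\varepsilon)$. Suppose that, for every $r>0$,
\[
\lim_{x\to0^+}x^{-\gamma}\beta_x(m_{rx})=A_1r^\gamma-A_2r^e+A_3,
\]
where $A_1,A_2>0$ and $0<e<\gamma$. Then $\gamma=2^ke$ for some integer $k\ge1$.
\end{proposition}
\begin{proof}
One of the sets in Lemma~\ref{l:mult} is an interval $(0,\varepsilon')$. With $\alpha_j(x)=a_j(w_x)$, identity \eqref{eq:kkt} gives
\[
\beta_x(m_{rx})=\sum_j\lambda_j(x)\bigl(\alpha_j(rx)-\alpha_j(x)\bigr)^2 .
\]
Discard the constant $\alpha_j$. Each of the others is a constant plus $d_jx^{e_j}(1+o(1))$, with $d_j\ne0$ and $e_j\ne0$. The limit of $\lambda_j(x)d_j^2x^{2e_j-\gamma}$ exists in $[0,\infty]$, and taking $r=2$ shows that it is finite. Hence
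\[
A_1r^\gamma-A_2r^e+A_3=\sum_{s\in\Sigma}\mu_s\,(r^{2s}-2r^s+1)
\]
for a finite nonempty set $\Sigma\subset\R\setminus\{0\}$ and numbers $\mu_s>0$. Take a maximal chain $s,2s,\dots,2^{k-1}s$ in $\Sigma$. On the right side, $r^s$ has a negative coefficient and $r^{2^ks}$ has a positive one. So $s=e$ and $2^ks=\gamma$.
\qed\end{proof}

\section{Biconjugate expressions}\label{s:bic}
We now build a quadratic function and a polytope from condition \eqref{eq:D}. The link is the following notion.

\begin{definition}
Let $M\subset\R^d$ be an irreducible algebraic set, with coordinates $t$. A family $\mathcal B\subset\A_d$ is \emph{certified on $M$} if there are $\kappa>0$ and nonconstant $h_1,\dots,h_l\in\R(M)$, with $h_i^2\le\kappa(1+|t|)$ generically, such that each $\beta\in\mathcal B$ can be written in $\R(M)$ as
\begin{equation}\label{eq:cert}
\beta=\sum_{i=1}^l\lambda_i(h_i-\theta_i)^2
\end{equation}
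with real numbers $\lambda_i\ge0$ and $\theta_i$ satisfying $\sum\lambda_i\le\kappa$ and $|\theta_i|\le\kappa$.
\end{definition}
The functions $h_i$ must not depend on $\beta$. A finite union of certified families is certified, so we may work near one $\beta$ at a time.

In the next two statements, $M$ is irreducible of positive dimension and $0\in\Reg M$. We write $\Oo\subset\R(M)$ for the local ring at $0$ and $\nn$ for its maximal ideal. Thus $\nn^2$ consists of the functions whose value and differential along $M$ vanish at $0$. We put $\rho(t)=\min(1,|t|^2)$.

\begin{lemma}[Sums of squares]\label{l:sos}
\begin{enumerate}
\item[(i)] If $u\in\Oo$, $u(0)>0$, and $u\ge0$ generically, then $u$ is a sum of squares in $\Oo$.
\item[(ii)] If $b\in\nn$ and $b\ge c\rho$ generically, then $b$ is a sum of squares of elements of $\nn$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Choose a polynomial $\delta$ with $\delta(0)\ne0$ such that $a=\delta^2u$ is a polynomial vanishing on $M\setminus\Reg M$. By (F3), $a\ge0$ on $M$. By (F5), $as_1=a^{2j}+s_2$, and evaluation at $0$ gives $s_1(0)>0$. So $u=s_1(a^{2j}+s_2)/(\delta s_1)^2$ is a sum of squares in $\Oo$.

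(ii) The function $b$ has a nondegenerate minimum at $0$. It is therefore a quadratic form in local parameters of $M$, whose matrix has entries in $\Oo$ and is positive definite at $0$. Completing squares gives $b=\sum u_ig_i^2$ with $g_i\in\nn$ and $u_i(0)>0$. All $u_i$ are positive on some ball around $0$, and outside this ball $b\ge1/C$ generically. Hence $\tilde u_i=u_i+Cb(1+u_i^2)$ is generically nonnegative, and it is a sum of squares by (i). Now
\[
\sum\tilde u_ig_i^2=b\sigma,\qquad\text{where }\sigma=1+C\sum(1+u_i^2)g_i^2 .
\]
Since $\sigma$ is a unit and a sum of squares, $b=\sigma^{-2}\sigma\sum\tilde u_ig_i^2$ has the required form.
\qed\end{proof}

The main step is to use the same squares, translated by constants, when the zero moves.

\begin{proposition}[Moving the zero]\label{p:move}
Let $b_0\in\nn$ satisfy $b_0\ge c\rho$ generically. Let $E\subset\Oo$ be a finite-dimensional space containing $b_0$, each element $e$ of which satisfies $|e|\le C(1+b_0)$ generically for some $C$. Then there are nonzero $h_1,\dots,h_l\in\nn$, with $h_i^2\le2b_0$ generically, that have the following property. If $(b,m)\in E\times M$ is close enough to $(b_0,0)$, and $b$ and its differential along $M$ vanish at $m$, then
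\[
b=\sum_i\lambda_i\bigl(h_i-h_i(m)\bigr)^2\qquad\text{for some }\lambda_i\in[0,2].
\]
\end{proposition}
\begin{proof}
\textbf{Step 1 (New coordinates)} Let $g=(t_1,\dots,t_d,|t|^2)/(1+|t|^2)$. Then $|g|^2\le\rho$ and $t_j=g_j/(1-g_{d+1})$. Write each element of a basis of $E$ as an affine function of $g$ plus a remainder in $\nn^2$, and call the remainders $e_1,\dots,e_s$. We have $|e_j|\le Cb_0$ generically. Near $0$ this holds because $e_j=O(|t|^2)$, and elsewhere because $b_0$ is bounded below. For small $\varepsilon>0$, the $2s$ functions
\[
\frac{b_0-\varepsilon^2|g|^2}{2s}\pm\varepsilon e_j
\]
are generically at least $b_0/(4s)$. By Lemma~\ref{l:sos} they are sums of squares of elements of $\nn$. Let $y$ be the vector listing the $\varepsilon g_j$ and all these elements. Then:
\begin{itemize}
\item $b_0=|y|^2$;
\item every element of $E$ is a polynomial of degree at most two in $y$;
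\item $\Oo$ is the localization of $\R[y]$ at $y=0$.
\end{itemize}
Suppose $\ell$ is a linear form with $\ell(y)\in\nn^2$. By the last property, $H(y)\ell(y)=G(y)$ for polynomials $H,G$ such that $H(0)=1$ and $G$ has no terms of degree below two. So $\ell(y)=G_\ell(y)$, where $G_\ell=G+(1-H)\ell$ also has no terms of degree below two. These forms $\ell$ make up a finite-dimensional space, so we can choose $N$ and the $G_\ell$ with $\deg G_\ell\le4N+2$ for all of them.

\textbf{Step 2 (A space of squares)} Put $\omega=(1+|y|^2)^N$. Expanding,
\[
|y|^2\omega^2=\sum_{1\le|\alpha|\le2N+1}c_\alpha y^{2\alpha}\qquad\text{with all }c_\alpha>0 .
\]
Let $v$ be the vector of the functions $v_\alpha=\sqrt{c_\alpha}\,y^\alpha/\omega$, so that $b_0=|v|^2$. The space
\[
W=\spn\{y^\alpha/\omega^2:|\alpha|\le4N+2\}
\]
contains $1$, the entries of $y$ and $v$, the products $v_\alpha v_{\alpha'}$, and $E$.

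We claim that the products span $W\cap\nn^2$. They span the functions $y^\alpha/\omega^2$ with $2\le|\alpha|\le4N+2$. The numerator of an element of $W\cap\nn^2$ has no constant term, and its linear part $\ell(y)$ lies in $\nn^2$. Replacing $\ell$ by $G_\ell$ proves the claim.

\textbf{Step 3 (Perturbation)} For $m\in M$ near $0$, let $W_m$ consist of the elements of $W$ whose value and differential vanish at $m$. Since $W$ contains $1$ and local coordinates, $\dim W_m=\dim W-1-\dim M$. For a symmetric matrix $\Lambda$ define
\[
\Phi_m(\Lambda)=\bigl(v-v(m)\bigr)^T\Lambda\bigl(v-v(m)\bigr)\in W_m .
\]
By Step 2, $\Phi_0$ maps some space $\mathcal L$ of matrices isomorphically onto $W_0$. By continuity, $\|\Phi_m(\Lambda)\|\ge c\|\Lambda\|$ on $\mathcal L$ for all $m$ near $0$. Comparing dimensions gives $\Phi_m(\mathcal L)=W_m$.

The element $b-\Phi_m(I)$ lies in $W_m$ and tends to $0$ as $(b,m)\to(b_0,0)$. Hence $b=\Phi_m(\Lambda)$ with $\Lambda$ close to $I$. Such a matrix is diagonally dominant. Its quadratic form in variables $\zeta_\alpha$ is a combination of the squares $\zeta_\alpha^2$ and $(\zeta_\alpha\pm\zeta_{\alpha'})^2$, $\alpha\ne\alpha'$, with coefficients in $[0,2]$. We take for $h_i$ the nonzero functions among $v_\alpha$ and $v_\alpha\pm v_{\alpha'}$.
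\qed\end{proof}

For a function $\varphi$ on a subset of $\R^n$ and a point $x$ of its domain, we now use the affine function on $\A_n$ given by
\begin{equation}\label{eq:beta}
\beta_x(\tau)=\varphi(x)-\tau(x).
\end{equation}

\begin{corollary}[Certificate]\label{c:cert}
Let $\varphi$ be Nash on a connected set $U$, with tangent variety $Y$. Suppose that $\tau\le\varphi$ on $U$ for all $\tau\in\Reg Y$. Let $D\subset U$ be compact, with $T_x\varphi\in\Reg Y$ for all $x\in D$. Then $\{\beta_x:x\in D\}$ is certified on $Y$.
\end{corollary}
\begin{proof}
If $Y$ is a point, every $\beta_x$ vanishes on it. Otherwise fix $x_0\in D$ and put $\tau_0=T_{x_0}\varphi$. We have $\varphi(x_0+d)\le\tau_0(x_0+d)+C|d|^2$ for all small $d$. For $\tau\in\Reg Y$ and $s=\nabla\tau-\nabla\tau_0$, the inequality $\tau\le\varphi$ gives
\[
\beta_{x_0}(\tau)\ge\langle s,d\rangle-C|d|^2 .
\]
Optimizing over $d$ yields $\beta_{x_0}(\tau)\ge c\min(|s|,|s|^2)$. The affine function $\tau-\tau_0$ has gradient $s$, and its value at $x_0$ is $-\beta_{x_0}(\tau)$. Therefore
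\[
\beta_{x_0}(\tau)\ge c\min\bigl(|\tau-\tau_0|,|\tau-\tau_0|^2\bigr)\qquad\text{on }\Reg Y.
\]
So Proposition~\ref{p:move} applies to $M=Y$ with origin $\tau_0$, to $b_0=\beta_{x_0}$, and to the space $E$ of restrictions of affine functions. For $x$ near $x_0$, the function $\beta_x$ is nonnegative on $\Reg Y$ and vanishes at $T_x\varphi\in\Reg Y$, so its differential vanishes there too. These $\beta_x$ thus form a certified family. We conclude by compactness of $D$.
\qed\end{proof}

It remains to turn a certificate into a polytope. The next lemma adapts the Lawrence construction of polytope theory~\cite{Zie}.

\begin{lemma}[One piece]\label{l:one}
The biconjugate of a piecewise quadratic function $f$ is an envelope function on $\R^n$.
\end{lemma}
\begin{proof}
Let $f=\min_{i\le m}(g_i+I_{P_i})$ and $\hat x=(x,1)$. Let $G_i$ be the symmetric bilinear form with $G_i(\hat x,\hat x)=g_i(x)$, and take $\kappa\ge G_i(\hat x,\hat y)$ for all $i$ and all $x,y\in P_i$. Introduce variables $u_1,\dots,u_m\in\R^{n+1}$, and let $\zeta_i$ be the last coordinate of $u_i$. Let $P$ be the convex hull of the $2m$ polytopes
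\[
P_i^\pm=\{(x,u):x\in P_i,\ u_i=\pm\hat x,\ u_j=0\text{ for }j\ne i\},
\]
and set
\[
q(x,u)=\sum_iG_i(u_i,u_i)+\kappa\Bigl(1-\sum_i\zeta_i^2\Bigr).
\]
On $P_i^\pm$ we have $q=g_i(x)$. Taking midpoints gives $\clconv(q+I_P)(\cdot,0)\le f$, and hence $\clconv(q+I_P)(\cdot,0)\le f^{**}$.

Conversely, a point of $P$ has $x=\sum(\lambda_ix_i+\mu_iy_i)$ and $u_i=\lambda_i\hat x_i-\mu_i\hat y_i$, where $x_i,y_i\in P_i$, $\lambda_i,\mu_i\ge0$, and $\sum(\lambda_i+\mu_i)=1$. Expanding,
\begin{multline*}
q(x,u)-\sum_i\bigl(\lambda_ig_i(x_i)+\mu_ig_i(y_i)\bigr)=\sum_i\Bigl[\lambda_i(1-\lambda_i)\bigl(\kappa-g_i(x_i)\bigr)\\
+\mu_i(1-\mu_i)\bigl(\kappa-g_i(y_i)\bigr)+2\lambda_i\mu_i\bigl(\kappa-G_i(\hat x_i,\hat y_i)\bigr)\Bigr]\ge0 .
\end{multline*}
So $q(x,u)\ge f^{**}(x)$ on $P$, which gives the reverse inequality.
\qed\end{proof}

\begin{lemma}[Envelope]\label{l:env}
Let $Y\subset\A_n$ be irreducible and let $D\subset\R^n$ be compact. Suppose that $\varphi(x)=\max_{\tau\in\Reg Y}\tau(x)$ on $D$ and that $\{\beta_x:x\in D\}$ is certified on $Y$. Then $\varphi$ is an envelope function on $D$.
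\end{lemma}
\begin{proof}
Let $W\subset\R(Y)$ be spanned by the affine functions, the $h_i$ and the $h_i^2$. Choose a linear form $\chi$ on $W$ with $\chi(1)=1$, and write $\bar w=w-\chi(w)\in\ker\chi$. Put
\[
\Gamma=\{0\}\cup\{\kappa(h_i-\theta)^2:1\le i\le l,\ |\theta|\le\kappa\}\subset W.
\]
For $w=\kappa(h_i-\theta)^2$, the point $\bar w$ is an injective affine function of $\theta$, and $\chi(w)$ is quadratic in $\theta$. So $\{(\bar w,\chi(w)):w\in\Gamma\}$ consists of one point and the graphs of $l$ quadratic functions over segments. Their minimum $F$ is a piecewise quadratic function on $\ker\chi$, and
\[
F^{**}(u)=\min\{\chi(w):w\in\conv\Gamma,\ \bar w=u\}.
\]

Let $x\in D$. By \eqref{eq:cert}, $\beta_x\in\conv\Gamma$. Any $w\in\conv\Gamma$ with $\bar w=\bar\beta_x$ equals $\beta_x$ plus a constant. This constant is nonnegative, because $w$ is a sum of squares and $\beta_x$ has a zero in $\Reg Y$. Hence $F^{**}(\bar\beta_x)=\chi(\beta_x)$. By \eqref{eq:beta}, both $Ax=\bar\beta_x$ and $\alpha(x)=\varphi(x)-\chi(\beta_x)$ are affine in $x$. Thus $\varphi=F^{**}\circ A+\alpha$ on $D$.

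Let $Q\supset D$ be a box. The function $f(x,y)=F(y+Ax)+\alpha(x)+I_Q(x)$ is piecewise quadratic, and $f^{**}(x,0)=F^{**}(Ax)+\alpha(x)$ on $Q$. Lemma~\ref{l:one} finishes the proof.
\qed\end{proof}

Proposition~\ref{p:rigid}, Corollary~\ref{c:cert} and Lemma~\ref{l:env} now give the main result.

\begin{theorem}[Formulas of the biconjugate]\label{t:main}
Let $\varphi$ be a Nash function on a connected open set $U\subset\R^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a closed nowhere dense set $Z\subset U$ such that $\varphi$ is an envelope function on every compact subset of $U\setminus Z$.
\item[(b)] Near each point of a dense subset of $U$, we have $\varphi=f^{**}\circ A$ for some piecewise rational function $f$ and some affine map $A$.
\item[(c)] Near each point of a dense subset of $U$, we have $\varphi(x)=\sup_{\tau\in S}\tau(x)$ for some parabolic shadow $S\subset\A_n$.
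\item[(d)] Every tangent of every branch of $\varphi$ is a minorant of $\varphi$ on $U$.
\end{enumerate}
In (a) one may take $Z=\{x:T_x\varphi\notin\Reg Y\}$, where $Y$ is the tangent variety.
\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c) by Lemma~\ref{l:min}.

Assume the formula in (c) holds on a ball. The supremum is attained. A maximizer at $x$ is a minorant of $\varphi$ on the ball that is exact at $x$, so it equals $T_x\varphi$. Thus $m_x=T_x\varphi$ and \eqref{eq:beta} form a Nash contact family of $S$. By Proposition~\ref{p:rigid}, $\tau(x)\le\varphi(x)$ for all $\tau\in\Reg Y$ and all $x$ in the ball. By density this holds for all $x\in U$, and Lemma~\ref{l:Y} gives (d).

Assume (d). By Lemma~\ref{l:Y}, every $\tau\in\Reg Y$ is a minorant of $\varphi$ on $U$. The stated set $Z$ is closed and nowhere dense by (F2) and (F3). Corollary~\ref{c:cert} and Lemma~\ref{l:env} give (a).
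\qed\end{proof}

The biconjugate of a piecewise rational function is semialgebraic. By (F1), the theorem therefore applies to every full-dimensional piece of it, and of each of its slices.

\begin{theorem}[Exponents of the biconjugate]\label{t:exp}
Let $f$ be piecewise rational, and suppose that $\varphi(x)=f^{**}(y+xd)$ is finite for $x\in[0,1]$. Then either $\varphi$ is affine near $0$, or there is an integer $k\ge1$ such that, as $x\to0^+$,
\[
\varphi(x)=\varphi(0)+\varphi'(0^+)x+cx^\gamma+o(x^\gamma),\qquad\gamma=\frac{2^k}{2^k-1}.
\]
Every such exponent occurs for a single quadratic function over a polytope.
\end{theorem}
\begin{proof}
The function $\varphi$ is convex, continuous and semialgebraic. By Lemma~\ref{l:min} it is a supremum over a parabolic shadow $S$. The supremum is attained at $0$, so $\varphi'(0^+)$ is finite. Unless $\varphi$ is affine near $0$, it thus has an expansion of the stated form with some $\gamma>1$. As in the previous proof, $m_x=T_x\varphi$ and \eqref{eq:beta} form a contact family of $S$ for small $x>0$. Moreover
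\[
x^{-\gamma}\beta_x(m_{rx})\to c\bigl((\gamma-1)r^\gamma-\gamma r^{\gamma-1}+1\bigr).
\]
Proposition~\ref{p:dyadic} gives $\gamma=2^k(\gamma-1)$.

Conversely, let $N=2^k$, and let $Y$ be the nonsingular curve of the functions $\tau_s(x)=sx-s^N$. Then $\varphi=\max_s\tau_s$ is a positive multiple of $|x|^{N/(N-1)}$. For $x=N\sigma^{N-1}$, a telescoping sum gives
\[
\beta_x(\tau_s)=s^N-N\sigma^{N-1}s+(N-1)\sigma^N=\sum_{j=0}^{k-1}2^{k-1-j}\sigma^{N-2^{j+1}}\bigl(s^{2^j}-\sigma^{2^j}\bigr)^2 .
\]
This certifies $\{\beta_x:|x|\le1\}$, and Lemma~\ref{l:env} applies.
\qed\end{proof}

\begin{example}
The following functions satisfy (d).
\begin{itemize}
\item The function \eqref{eq:r} on $\{\xi_2>0\}$. Its tangents are $2t\xi_1-t^2\xi_2+\xi_0$ with $t\in\R$.
\item Every polynomial that is convex on $\R^n$. By Theorem~\ref{t:exp}, $x^4$ is not an envelope function near $0$, so the set $Z$ cannot be omitted.
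\item The largest eigenvalue of a symmetric matrix $B(x)$ depending affinely on $x$, wherever it is analytic. Each branch is an eigenvalue, and at a dense set of points its tangent is $x\mapsto u^TB(x)u$ for a unit vector $u$.
\end{itemize}
\end{example}

\begin{example}
Let $\varphi$ be the conjugate of $s^6/6+s^2/2$. Its tangent variety is the graph of a polynomial, so $Z$ is empty and $\varphi$ is an envelope function on every compact interval. Its derivative is the real root of $s^5+s=x$. This equation has Galois group $S_5$ over $\mathbb C(x)$, and $\varphi'\in\mathbb C(x,\varphi)$. So $\varphi$ is not expressible by radicals.
\end{example}

\begin{example}
No univariate polynomial $\varphi$ of odd degree at least three occurs on any interval, because $T_y\varphi(x)$ has odd degree in $y$ and is unbounded above. The convex functions $-\sqrt x$ and $-\sqrt{1-x^2}$ do not occur either, since each has a larger branch.
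\end{example}

\section{Conjugate expressions and parabolic shadows}\label{s:conj}
A pair $(s,z)$ lies in $\epi f^*$ exactly when $\langle s,\cdot\rangle-z$ is a minorant of $f$. By Lemma~\ref{l:min}, the epigraph of the conjugate of a piecewise rational function is therefore a parabolic shadow, and so are its projections. We now describe the boundaries of parabolic shadows.

\begin{lemma}[Shadow]\label{l:shadow}
If $\mathcal B$ is certified on $M$, there is a parabolic shadow $S\supset\Reg M$ on which every $\beta\in\mathcal B$ is nonnegative.
\end{lemma}
\begin{proof}
Let $W\subset\R(M)$ be spanned by $1$, the $t_j$, the $h_i$ and the $h_i^2$. The linear forms $\chi$ on $W$ with $\chi(1)=1$ and $\chi(h_i)^2\le\chi(h_i^2)$ form a parabolic region. Let $S$ be its image under $\chi\mapsto(\chi(t_1),\dots,\chi(t_d))$. We have $\chi((h_i-\theta)^2)\ge(\chi(h_i)-\theta)^2\ge0$, so $\beta\ge0$ on $S$ by \eqref{eq:cert}.

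Evaluation at a generic point of $M$ belongs to the region. If generic points converge to $m\in\Reg M$, their evaluations stay bounded, by the bound on the $h_i$. Any limit point belongs to the region and maps to $m$.
\qed\end{proof}

The criterion for epigraphs is \eqref{eq:D} with the roles of $\varphi$ and $\psi$ exchanged.

\begin{theorem}[Epigraphs]\label{t:epi}
Let $\varphi$ be a Nash function on a connected open set $U\subset\R^n$, with minimal polynomial $p$. The following are equivalent.
\begin{enumerate}
\item[(a)] There is a closed nowhere dense set $Z\subset U$ such that $\epi(\varphi+I_Q)$ is a parabolic shadow for every polytope $Q\subset U\setminus Z$.
\item[(b)] For every $x\in U$, the tangent $T_x\varphi$ is a minorant of every branch of $\varphi$.
\end{enumerate}
In (a) one may take for $Z$ the set where $p_z(x,\varphi(x))=0$ or the rank of $\nabla^2\varphi(x)$ is below its maximum.
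\end{theorem}
\begin{proof}
Assume (a), and let $Q\subset U\setminus Z$ be a cube. On its interior, $m_x=(x,\varphi(x))$ and $\beta_x(y,z)=z-T_x\varphi(y)$ form a Nash contact family. Proposition~\ref{p:rigid} and (F4) give $\beta_x\ge0$ wherever $p=0\ne p_z$. Statement (b) follows by density.

Assume (b), and take $k,x_0,L$ from Lemma~\ref{l:Y}. For each $x\in U$, the affine function $T_{x_0}\varphi-T_x\varphi$ is nonnegative on $L$, hence constant on $L$. After subtracting $T_{x_0}\varphi$ and changing coordinates, we have $\partial_j\varphi=0$ for $j>k$. Then $p$ involves only $x_1,\dots,x_k,z$, and on a convex neighborhood of $Q$ the function $\varphi$ depends only on $x_1,\dots,x_k$. The case $k=0$ is trivial. Projecting, we may assume that $k=n$, that $U$ is convex, and that $Z$ is empty. By (b), $\varphi$ is convex, so its Hessian is positive definite.

The Legendre transform $g(\nabla\varphi(x))=\langle\nabla\varphi(x),x\rangle-\varphi(x)$ is Nash on $\nabla\varphi(U)$. Identify $(y,z)$ with the affine function $s\mapsto\langle s,y\rangle-z$. The tangents of $g$ are then the points $(x,\varphi(x))$, which are nonsingular points of its tangent variety $\{p=0\}$. By (b) and (F3), all nonsingular points of this variety are minorants of $g$. Apply Corollary~\ref{c:cert} to $g$ and $D=\nabla\varphi(Q)$, and then Lemma~\ref{l:shadow}. We get a parabolic shadow $S$ that contains the graph of $\varphi$ and lies above $T_x\varphi$ for all $x\in Q$. So
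\[
\epi(\varphi+I_Q)=\bigl(S+\{0\}\times[0,\infty)\bigr)\cap(Q\times\R)
\]
is a parabolic shadow.
\qed\end{proof}

For plane curves we can also handle points of zero curvature. Let $M\subset\R^2$ be an irreducible curve with $\Reg M$ bounded, in coordinates $t=(x,z)$. Suppose that $0\in\Reg M$, with tangent line $z=0$. Then every nonzero element of $\Oo$ is a power of $x$ times a unit. For $b\in\Oo$ and $m\in M$ near $0$, put
\[
R_mb=b-b(m)-\frac{db}{dx}(m)\,\bigl(x-x(m)\bigr).
\]
We call $b\in\Oo$ \emph{positive of order $N$} if $c|t|^N\le b\le C|t|^N$ generically.

\begin{lemma}[Flat points]\label{l:flat}
Let $b_0$ be positive of order $N=2^k$, $k\ge1$. Let $E\subset\Oo$ be a finite-dimensional space containing $b_0$, each element $e$ of which satisfies $|e|\le C|t|^N$ generically for some $C$. Then there are generically bounded $h_1,\dots,h_l\in\nn$ such that, for all $(b,m)\in E\times M$ near $(b_0,0)$,
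\[
R_mb=\sum_i\lambda_i\bigl(h_i-h_i(m)\bigr)^2
\]
with $\lambda_i\ge0$ bounded independently of $(b,m)$.
\end{lemma}
\begin{proof}
We use induction on $k$. For $N=2$, apply Proposition~\ref{p:move} to the space $E+\spn\{1,x\}$.

Let $N\ge4$. The function $u=b_0/|t|^N$ lies in $\Oo$ and generically takes values in some interval $[c,C]$. By the Weierstrass approximation theorem, there is a polynomial $G$ with $\sqrt{3u/4}\le G(u)\le\sqrt{7u/8}$ on this interval. Put $y_1=|t|^{N/2}G(u)$, which lies in $\Oo$ since $4$ divides $N$.

Let $e_1,\dots,e_s$ be a basis of $E$. For small $\varepsilon>0$, the functions $(b_0-y_1^2)/(2s)\pm\varepsilon e_j$ are positive of order $N$. Each is $x^N$ times a unit, and so is a sum of squares in $\Oo$ by Lemma~\ref{l:sos}(i). Let $y_2,y_3,\dots$ list the elements that are squared. Then $b_0=\sum y_i^2$ and $E\subset\spn\{y_i^2\}$. Generically,
\[
y_1\ge\sqrt{3b_0/4},\qquad\sum_{i\ge2}y_i^2\le b_0/4 .
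\]
The functions $a_i=y_i/x^{N/2}$ lie in $\Oo$. With $B=(b_0/x^N)(0)$, we have $a_1(0)\ge\sqrt{3B/4}$ and $\sum_{i\ge2}a_i(0)^2\le B/4$. By the Cauchy--Schwarz inequality, $\tilde b_0=\sum a_i(0)y_i$ lies generically between $\frac12\sqrt{Bb_0}$ and $\sqrt{Bb_0}$. So $\tilde b_0$ is positive of order $N/2$.

Any $b\in E$ near $b_0$ can be written $\sum\mu_iy_i^2$ with all $\mu_i$ near $1$. Since $R_m(y_i^2)=(y_i-y_i(m))^2+2y_i(m)R_my_i$, we obtain
\[
R_mb=\sum_i\mu_i\bigl(y_i-y_i(m)\bigr)^2+2x(m)^{N/2}R_m\tilde b,\qquad\tilde b=\sum_i\mu_ia_i(m)y_i .
\]
Here $x(m)^{N/2}\ge0$, and $\tilde b\to\tilde b_0$ in $\spn\{y_i\}$ as $(b,m)\to(b_0,0)$. The induction hypothesis applies to $\tilde b_0$ and this space.
\qed\end{proof}

\begin{theorem}[Convex bodies]\label{t:body}
Let $K\subset\R^n$, $n\ge2$, be compact and convex with nonempty interior. Let $p$ be an irreducible polynomial with $p=0$ and $\nabla p\ne0$ on $\partial K$, and put $M=\{p=0\}$.
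\begin{enumerate}
\item[(i)] Suppose that all principal curvatures of $\partial K$ are positive. Then $K$ is a parabolic shadow if and only if $\Reg M\subset K$.
\item[(ii)] Suppose that $n=2$. Then $K$ is a parabolic shadow if and only if $\Reg M\subset K$ and, at each point of $\partial K$, the order of contact with the tangent line is a power of two.
\end{enumerate}
\end{theorem}
\begin{proof}
For $m\in\partial K$, let $\beta_m$ be the affine function with unit gradient that is nonnegative on $K$ and vanishes at $m$.

\textbf{Necessity} In each Nash chart of $\partial K$, the pairs $(m,\beta_m)$ form a contact family. By Proposition~\ref{p:rigid} and (F4), every $\beta_m$ is nonnegative on $\Reg M$. Hence $\Reg M\subset K$. If $n=2$ and the boundary is locally $z=cx^N+o(x^N)$, then $x^{-N}\beta_{m_x}(m_{rx})$ tends to $c(r^N-Nr+N-1)$. Proposition~\ref{p:dyadic} gives $N=2^k$.

\textbf{Sufficiency} In both cases $K$ is strictly convex. In case (ii), a segment in $\partial K$ would force $p$ to be linear. Fix $m_0\in\partial K$ and take it as the origin.

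In case (i), positive curvature and compactness give $\beta_{m_0}\ge c|t|^2$ on $K$, hence on $\Reg M$. Affine functions are bounded on $\Reg M$. So Proposition~\ref{p:move} certifies the $\beta_m$ with $m$ near $m_0$.

In case (ii), choose coordinates with $\beta_{m_0}=z$. By strict convexity and $\Reg M\subset K$, the function $z$ is positive of order $2^k$. For $m$ near $m_0$, $\beta_m$ is a bounded positive multiple of $R_mz$. So Lemma~\ref{l:flat} certifies these functions.

By compactness, $\{\beta_m:m\in\partial K\}$ is certified on $M$. Lemma~\ref{l:shadow} gives a parabolic shadow $S$ with $\partial K\subset S\subset K$. Since $S$ is convex, $S=K$.
\qed\end{proof}

\begin{example}
Let $g$ be a polynomial whose Hessian is positive definite on $\R^n$. By Theorem~\ref{t:epi}, $\epi(g+I_Q)$ is a parabolic shadow for every polytope $Q$. So a program over a polytope whose objective and constraints are such polynomials is exactly a convex QCQP in more variables. In contrast, the epigraph of $1/x$ over $[1,2]$ is not a parabolic shadow, because of the branch over $x<0$.
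\end{example}

\begin{example}
The oval of $z^2=x^3-x$ bounds a smooth convex body of positive curvature, which is second-order cone representable by~\cite{S1}. It is not a parabolic shadow, since the curve has a second component outside the oval.
\end{example}

\begin{example}
For $1<\gamma<\infty$ and $n\ge2$, the unit ball of the $\ell_\gamma$ norm on $\R^n$ is a parabolic shadow exactly when $\gamma$ is a power of two. Repeated squaring gives a representation in that case. Conversely, a coordinate plane section has a boundary point with contact of order $\gamma$, and Proposition~\ref{p:dyadic} applies.
\end{example}

\section{Conclusion and future work}\label{s:conc}
Up to affine substitution, the same formulas occur in convex envelopes of quadratic functions over polytopes, in biconjugates of piecewise quadratic functions, and in biconjugates of piecewise rational functions. They are the algebraic functions that satisfy \eqref{eq:D}. This condition is a first-order statement about $\varphi$, $U$ and the minimal polynomial. For algebraic input it is therefore decidable, although the dimension of the polytope is not prescribed.

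Two questions remain open. First, we give no bound on the number of auxiliary variables, which depends on the degrees in (F5). When that number is fixed, \eqref{eq:D} is only a necessary condition. Second, our results classify formulas, and do not classify entire piecewise functions. On the exceptional set $Z$, and where pieces meet, Theorem~\ref{t:exp} gives a further necessary condition. Theorem~\ref{t:body}(ii) shows that the two restrictions of Section~\ref{s:nec} are the only ones for planar convex bodies with nonsingular boundary. We do not know the full list at singular points, or at flat points in higher dimension.

\end{document}
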